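\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\Lm}{\Lambda_{\mathrm{mix}}}

\title{Exact Convexification and Defect-Free Error Bounds\\ for Mixed-Integer Recourse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how closely the expected recourse function of a two-stage mixed-integer program can be approximated by a convex function. Kryeziu recently bounded the error by a density-variation term plus a slice-mean defect, which need not be small for any convex approximation of the value function. For every rational recourse matrix, we construct a convex approximation whose uniform error has no defect term and is controlled by the third derivatives of the density. When the density is dilated by a factor $\sigma$, the error is $O(\sigma^{-3})$. The best previous general rate was $O(\sigma^{-1})$, and the exponent three is optimal even for smooth densities. Moment conditions on the score give every higher order, and Gaussian noise gives error $e^{-\Theta(\sigma^2)}$ in the worst case. The construction rests on a probability kernel, depending only on the recourse matrix, whose convolution with the mixed-integer value function is exactly convex.
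\end{abstract}

\section{Introduction}

We consider two-stage problems of the form
\begin{equation}\label{eq:model}
\min_{x\in X}F(x),\qquad F(x):=c^\top x+Q(Tx),\qquad Q(z):=\E_f[v(\omega-z)],
\end{equation}
in which $\omega\in\R^d$ has density $f$ and the second-stage cost is
\begin{equation}\label{eq:value}
v(s):=\min\{q^\top y:\ Wy=s,\ y\in\Z_+^{n_2}\times\R_+^{n_3}\}.
\end{equation}
Integrality makes $Q$ nonconvex in general. If a convex function $\widetilde Q$ lies uniformly within $\varepsilon$ of $Q$, then optimizing with $\widetilde Q$ loses at most $2\varepsilon$. We want to know how small $\varepsilon$ can be. Bounds are conveniently compared along the dilations $f_\sigma:=\sigma^{-d}f_1(\cdot/\sigma)$ of a fixed smooth density, where $\sigma$ measures the spread of the uncertainty in units of the integer grid.

\subsection*{Variation bounds and the projector defect}

Klein Haneveld, Stougie and van der Vlerk \cite{KSV} characterized the densities that make simple integer recourse convex, and obtained approximations by perturbing the distribution. Total-variation bounds for totally unimodular models are given in \cite{RVK}. For general models, Romeijnders, Schultz, van der Vlerk and Klein Haneveld \cite{RSVK} proved that the shifted LP relaxation has error at most $C\sum_i|D_if|(\R^d)$. A related approximation is treated in \cite{LR}, and the dependence of such bounds on $q$ in \cite{BR}. These bounds have order $\sigma^{-1}$, which is the best general rate known to us. Higher derivatives of the density are used for simple integer recourse in \cite{LRV}, and Vitali variation in \cite{KRU}.

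Kryeziu \cite{K} considers an arbitrary bounded residual $\varphi=\widetilde v-v$ on a box $S$. Let $\Pi_i$ average over coordinate $i$, and put $\mathcal P_I=\prod_{i\in I}(\mathrm{Id}-\Pi_i)$ and $\mathcal R_I=\mathrm{Id}-\mathcal P_I$. For smooth $f$, his main result \cite[Theorem 2.15]{K} reads
\begin{equation}\label{eq:old}
|\E_f[\varphi]|\le
\min\Bigl\{\frac{\Lambda^I_{\mathrm{sl}}(\mathcal P_I\varphi)}{2|I|}\sum_{i\in I}|D_if|(S^\circ),\
\frac{\Lm^I(\mathcal P_I\varphi)}{2^{|I|}}\int_S|\partial_If|\Bigr\}
+\|\mathcal R_I\varphi\|_\infty ,
\end{equation}
with slice envelopes that we recall in Section~\ref{sec:setup}. He shows that each coefficient is optimal, and that convexity of $\widetilde v$ can prevent the last term, the defect, from vanishing.

The defect can in fact stay large however dispersed the density is. Take $v(s)=\lceil s_1\rceil^++\lceil s_2\rceil^+$ on $S=[0,\sigma]^2$ with $\sigma\ge2$. For every continuous $\widetilde v$, the function $\Pi_i\varphi$ has a jump of size one. Since $\Pi_i\mathcal R_I=\Pi_i$ for $i\in I$, we get $\|\mathcal R_I\varphi\|_\infty\ge\frac12$. So \eqref{eq:old} never certifies an error below $\frac12$ for this model.

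\subsection*{Averaging, deconvolution, and convexity}

We replace slice averages by a moving average adapted to $W$, and prove that this average $\bar v=v*K$ is convex. We then undo the averaging on the side of the distribution, by finding a probability density $\nu$ with $K*\nu$ close to $f$. The approximation is
\begin{equation}\label{eq:approx}
\widetilde Q_\nu(z):=\int_{\R^d}\bar v(\omega-z)\,\nu(\omega)\,d\omega .
\end{equation}
Its residual again consists of a centered part and a defect. The defect, however, is incurred only where deconvolution might make $\nu$ negative, and this region has probability controlled by the third derivatives of $f$.

Changing the distribution to gain convexity is the idea of \cite{KSV,V}, and we take the splitting of the residual from \cite{K}. The periodic structure of $v$ that makes averaging effective goes back to Gomory \cite{Go} and underlies \cite{RSVK}. Convexity of integer-programming value functions along cosets of a sublattice is studied in \cite{L}. Convexification by convolution is known for perturbations of strongly convex functions \cite{MG}. Here the underlying convex function is polyhedral, so the oscillation must be compared with a degenerate curvature, direction by direction.

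\subsection*{Contributions}

\begin{itemize}
\item In the setting of \cite{K}, we give a bound that implies \eqref{eq:old} and its nonsmooth extension, and a second bound whose defect is a single number (Theorem~\ref{thm:box}). This step is elementary.

\item For every rational $W$, we construct one probability density $K$ such that $v*K$ is convex for all costs and all integrality restrictions (Theorem~\ref{thm:kernel}).

\item Our main result (Theorem~\ref{thm:main}) removes the defect and the box-dependent envelopes, and raises the order from one to three:
\[
\|\widetilde Q_\nu-Q\|_\infty\le C(W)\,\|q\|_1\sum_{i=1}^d\ \min_{k\in\{1,2,3\}}|D_i^kf|(\R^d).
\]
The components of $\omega$ may be dependent. Every higher order holds with one additional term, which measures the tail of $\nabla\log f$. For Gaussian noise the error is $O(e^{-c_0\sigma^2})$ (Theorem~\ref{thm:gauss}).

\item These orders are optimal among all convex approximations. Moreover, an approximation that keeps $f$ and replaces $v$ by a convex function, as the shifted LP relaxation and the max-affine fits of \cite{K} do, cannot in general have uniform error of smaller order than $\sigma^{-1}$ (Theorem~\ref{thm:lower}).
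\end{itemize}

Section~\ref{sec:setup} fixes the assumptions and proves the box bounds. Section~\ref{sec:kernel} constructs $K$, and Section~\ref{sec:main} constructs $\nu$ and derives the error bounds. The Gaussian estimate and the lower bounds are proved in the appendices.

\section{Problem setup and residual bounds}\label{sec:setup}

We first record the facts about \eqref{eq:value} that we need, and then an integration-by-parts estimate that applies both on boxes and on $\R^d$.

\subsection{The recourse model}

Let $n=n_2+n_3$. As in \cite{RSVK}, we assume that $W\in\Z^{d\times n}$, that $v$ is finite on $\R^d$, and that $\E|\omega|<\infty$. Rational $W$ is covered by clearing denominators, which only changes constants. Remark~\ref{rem:complete} deals with inequality constraints and incomplete recourse.

Under these assumptions $W$ has rank $d$, and the LP relaxation is
\[
v^{\LP}(s)=\max_{\lambda\in\mathcal D}\lambda^\top s,\qquad \mathcal D:=\{\lambda:W^\top\lambda\le q\},
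\]
where $\mathcal D$ is a nonempty polytope. Put $\psi:=v-v^{\LP}$. Let $\Delta$ be the maximum, and $p$ the least common multiple, of the absolute values of the nonzero $d\times d$ minors of $W$. The letter $C$ denotes constants depending only on $W$ and, where an order $r$ is present, on $r$.

A \emph{circuit} of a matrix is a nonzero kernel vector of minimal support. We use the conformal decomposition \cite{Ro}: if the matrix has $m$ columns, each kernel vector $y$ is a sum of at most $m$ circuits whose nonzero entries have the same signs as the corresponding entries of $y$. By Cramer's rule, every circuit of $W$ is a positive multiple of an integer vector with entries bounded by $\Delta$ in absolute value.

\begin{lemma}[Proximity, after Cook, Gerards, Schrijver and Tardos \cite{CGST}]\label{lem:prox}
If $y^0$ is LP-optimal for $s$, then \eqref{eq:value} has an optimal solution $y^*$ with $\|y^*-y^0\|_\infty\le n\Delta$. Hence $0\le\psi\le n\Delta\|q\|_1$ and
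\begin{equation}\label{eq:coarse}
|v(s+t)-v(s)|\le C\|q\|_1(1+|t|),\qquad s,t\in\R^d.
\end{equation}
\end{lemma}

\begin{proof}
For feasible $y$, write $y-y^0=\sum_{k\le n}\alpha_k\gamma_k$ conformally, with $\alpha_k\ge0$ and integer circuits satisfying $\|\gamma_k\|_\infty\le\Delta$. Optimality of $y^0$ gives $q^\top\gamma_k\ge0$ whenever $\alpha_k>0$. So $y-\sum_k\lfloor\alpha_k\rfloor\gamma_k$ is feasible, costs no more than $y$, and lies within $n\Delta$ of $y^0$. Compactness gives $y^*$. The vertices of $\mathcal D$ have norm at most $C\|q\|_1$, which yields \eqref{eq:coarse}.
\end{proof}

\begin{remark}[Inequality form]\label{rem:complete}
In \cite{K} the constraints are $Wy\ge s$, and $v$ need only be finite at the arguments that occur. Add slack variables, and add one integer variable with column $\mathbf 1$ and cost $q_0=n\Delta\|q\|_1+\max_\lambda|\lambda^\top\mathbf 1|$, the maximum being over the dual vertices. Where $v(s)$ is finite, proximity and weak duality give $v(s-k\mathbf 1)+kq_0\ge v(s)$ for all $k\ge1$. The new value function is therefore finite everywhere and agrees with $v$ on its domain. Thus our results cover the model of \cite{K} whenever $W$ is rational.
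\end{remark}

\subsection{Variation bounds for arbitrary residuals}

For an open set $\Omega$, let $|D^\alpha f|(\Omega)$ be the total variation of the distribution $\partial^\alpha f$ on $\Omega$. We write $D_i^k$ for pure derivatives and $D_J$ for $\prod_{j\in J}D_j$. A term involving a derivative that is not a finite measure is read as $+\infty$.

\begin{lemma}[Bounded primitives]\label{lem:ibp}
Let $\Omega$ be $\R^d$ or a bounded open box. Let $g$ and finitely many $\Psi_\alpha$ be bounded functions vanishing outside $\Omega$, with $g=\sum_\alpha\partial^\alpha\Psi_\alpha$ as distributions on $\R^d$. Then every $f\in L^1(\Omega)$ satisfies
\[
\Bigl|\int_\Omega gf\Bigr|\le\sum_\alpha\|\Psi_\alpha\|_\infty|D^\alpha f|(\Omega).
\]
\end{lemma}

\begin{proof}
By a cutoff argument, $\int gh=\sum_\alpha(-1)^{|\alpha|}\int\Psi_\alpha\partial^\alpha h$ whenever $h$ is smooth near $\overline\Omega$ and all its derivatives are integrable on $\Omega$. If $\Omega=\R^d$, take for $h$ a mollification of $f$, so that $\|\partial^\alpha h\|_1\le|D^\alpha f|(\R^d)$, and pass to the limit. If $\Omega$ is a box, center it at the origin. For $0<t<1$, the function $f(t\,\cdot)$ is defined near $\overline\Omega$, and each sufficiently fine mollification $h$ of it satisfies $\int_\Omega|\partial^\alpha h|\le t^{|\alpha|-d}|D^\alpha f|(\Omega)$. Let the mollification radius tend to zero, and then let $t\uparrow1$.
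\end{proof}

On a box $S$, the envelopes of \cite{K} are
\[
\Lm^J(g):=\operatorname*{ess\,sup}_{\omega_{-J}}\int_{S_J}|g(t_J,\omega_{-J})|\,dt_J,
\qquad
\Lambda_{\mathrm{sl}}^I(g):=\max_{i\in I}\Lm^{\{i\}}(g),
\]
where $S_J$ is the projection of $S$ onto the coordinates in $J$.

\begin{theorem}[Residual bounds on a box]\label{thm:box}
Let $f$ be any probability density on $S$, let $\varphi\in L^\infty(S)$, and let $\emptyset\ne I\subseteq\{1,\dots,d\}$. Then
\begin{align}
|\E_f[\varphi]|&\le\min_{\emptyset\ne J\subseteq I}2^{-|J|}\Lm^J(\mathcal P_I\varphi)\,|D_Jf|(S^\circ)+\E_f|\mathcal R_I\varphi|,\label{eq:box1}\\
|\E_f[\varphi]|&\le\frac12\sum_{i=1}^d\Lm^{\{i\}}(\varphi-\Pi_i\varphi)\,|D_if|(S^\circ)+\frac1{|S|}\Bigl|\int_S\varphi\Bigr|.\label{eq:box2}
\end{align}
\end{theorem}

\begin{proof}
Suppose $\Pi_jg=0$ for all $j\in J$, and extend $g$ by zero. By centering, its iterated primitive in the directions $J$ vanishes outside $S$ and equals
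\[
\Psi(\omega)=\int_{S_J}g(t_J,\omega_{-J})\prod_{j\in J}\bigl(\mathbf 1_{\{t_j\le\omega_j\}}-\tfrac12\bigr)\,dt_J .
\]
Thus $\|\Psi\|_\infty\le2^{-|J|}\Lm^J(g)$, as in \cite[Theorem 2.11]{K}. Lemma~\ref{lem:ibp} with $g=\mathcal P_I\varphi$ gives \eqref{eq:box1}. For \eqref{eq:box2}, use
\[
\varphi-\Pi_1\cdots\Pi_d\varphi=\sum_{i=1}^d\Pi_1\cdots\Pi_{i-1}(\varphi-\Pi_i\varphi).
\]
The $i$th term is annihilated by $\Pi_i$, and averaging in other coordinates does not increase $\Lm^{\{i\}}$.
\end{proof}

Singletons $J$ in \eqref{eq:box1} give the first bound in \eqref{eq:old}, with the minimum of the directional variations in place of their mean. The choice $J=I$ gives the second bound, for nonsmooth $f$ and without the boundary-extension cost of \cite[Theorem 2.25]{K}. By Theorem~\ref{thm:lower}(i) below, however, no estimate of a residual $\widetilde v-v$ with $\widetilde v$ convex can give a general uniform rate better than $\sigma^{-1}$. We therefore need a different approximation.

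\section{Exact convexification by averaging}\label{sec:kernel}

The main structural fact is that the gap $\psi$ can change over a lattice step only as much as the LP slope changes nearby along the same line.

\begin{lemma}[Slope interlacing]\label{lem:slope}
Let $M:=(n+1)(n\Delta+1)$ and $0\ne u\in p\Z^d$. For almost every $s$,
\begin{equation}\label{eq:slope}
|\psi(s+\tfrac u2)-\psi(s-\tfrac u2)|\le\partial_uv^{\LP}(s+Mu)-\partial_uv^{\LP}(s-Mu),
\end{equation}
where $\partial_u:=u^\top\nabla$.
\end{lemma}

\begin{proof}
We first show that, for every $s$ and every dual optimum $\lambda$ at $s+Mu$,
\begin{equation}\label{eq:oneside}
v(s+u)-v(s)\le\lambda^\top u .
\end{equation}
Let $y^0$ and $y^1$ be LP-optimal at $s$ and $s+Mu$. Decompose $(y^1-y^0,M)$ conformally into at most $n+1$ circuits of $[W,-u]$. One of them has the form $\alpha(\gamma,1)$ with $\alpha\ge n\Delta+1$. Then $W\gamma=u$. By minimality of the support, the columns used by $\gamma$ are linearly independent. Extending them to a basis and applying Cramer's rule shows that $\gamma\in\Z^n$.

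Take $y^*$ from Lemma~\ref{lem:prox}. If $\gamma_j<0$, then
\[
y^*_j\ge y^0_j-n\Delta\ge\alpha|\gamma_j|-n\Delta\ge|\gamma_j|.
\]
So $y^*+\gamma$ is feasible for $s+u$, and $v(s+u)-v(s)\le q^\top\gamma$. If $\gamma_j>0$, then $y^1_j>0$, and complementary slackness gives $(q-W^\top\lambda)_j=0$. Since $q-W^\top\lambda\ge0$, it follows that $(q-W^\top\lambda)^\top\gamma\le0$. This proves \eqref{eq:oneside}.

Apply \eqref{eq:oneside} at $s-u/2$ with step $u$, and at $s+u/2$ with step $-u$. Dual optima are subgradients of $v^{\LP}$, so monotonicity of slopes gives
\[
\partial_uv^{\LP}(s-Mu)\le v(s+\tfrac u2)-v(s-\tfrac u2)\le\partial_uv^{\LP}(s+Mu)
\]
wherever the two derivatives exist. By convexity, the corresponding increment of $v^{\LP}$ lies in the same interval. Subtracting proves \eqref{eq:slope}.
\end{proof}

We now define the kernel. Let $\mathcal N$ contain one nonzero integer normal of each hyperplane spanned by columns of $W$, with $\mathcal N=\{1\}$ if $d=1$. This set spans $\R^d$, and every edge of $\mathcal D$ is parallel to one of its members. For each basis $e_1,\dots,e_d$ contained in $\mathcal N$, choose $u_1,\dots,u_d\in p\Z^d$ such that
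\begin{equation}\label{eq:dual}
e_i^\top u_j\neq0\quad\Longleftrightarrow\quad i=j .
\end{equation}
Let $\mathcal U$ be the finite set of all vectors so chosen, and put
\[
\rho:=1+(M+1)\sum_{u\in\mathcal U}\|u\|_1,\qquad
\kappa:=\max_{u\in\mathcal U}\sum_{e\in\mathcal N}(e^\top u)^2,\qquad
\ell:=8d\kappa\rho .
\]
Fix an even smooth probability density supported in the unit $\ell_1$-ball. Let $B$ be its convolution with the uniform laws on all the segments $[-u/2,u/2]$, $u\in\mathcal U$. Set
\begin{equation}\label{eq:K}
\Gamma(t):=(2\ell)^{-d}e^{-\|t\|_1/\ell},\qquad K:=B*\Gamma .
\end{equation}
Then $K$ is an even smooth probability density that depends only on $W$.

\begin{theorem}[Convexifying kernel]\label{thm:kernel}
The function $\bar v:=v*K$ is convex. In particular, $Q$ itself is convex whenever $\omega$ is the sum of two independent integrable vectors, one of which has density $K$.
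\end{theorem}

\begin{proof}
We compare the Hessians of $v^{\LP}*K$ and $\psi*K$.

The gradient of $v^{\LP}$ is constant inside the normal cone of each vertex of $\mathcal D$. Across the wall between two such cones it jumps by an edge vector, which is normal to the wall. Its distributional Hessian is therefore $\sum_{e\in\mathcal N}ee^\top\mu_e$, with nonnegative measures $\mu_e$ of polynomial growth. Hence
\[
G(s):=\nabla^2(v^{\LP}*\Gamma)(s)=\sum_{e\in\mathcal N}a_e(s)\,ee^\top,\qquad a_e:=\mu_e*\Gamma\ge0 .
\]
Since $\Gamma(s+t)\le e^{\|t\|_1/\ell}\,\Gamma(s)$, the $a_e$ are continuous and
\begin{equation}\label{eq:harnack}
\tfrac12G(s)\preceq G(s+t)\preceq2G(s)\qquad\text{for }\|t\|_1\le\rho .
\end{equation}
In particular, $\nabla^2(v^{\LP}*K)=B*G\succeq\frac12G$.

Let $H:=\nabla^2(\psi*K)$ and $u,u'\in\mathcal U$. Write $B_u$ for the convolution defining $B$ with the segment $[-u/2,u/2]$ omitted. Letting $\partial_u$ act on that segment and $\partial_{u'}$ on $\Gamma$ gives
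\[
u^\top Hu'=\bigl(\psi(\cdot+\tfrac u2)-\psi(\cdot-\tfrac u2)\bigr)*B_u*\partial_{u'}\Gamma .
\]
We have $|\partial_{u'}\Gamma|\le\|u'\|_1\Gamma/\ell$. Lemma~\ref{lem:slope} and \eqref{eq:harnack} now yield
\begin{equation}\label{eq:entry}
|u^\top H(s)u'|\le\frac{\|u'\|_1}{\ell}\int_{-M}^Mu^\top(B_u*G)(s+tu)\,u\,dt\le\frac{4\rho}{\ell}\,u^\top G(s)u .
\end{equation}

It remains to pass from these finitely many directions to all directions. Fix $s$. Choose a basis $e_1,\dots,e_d$ in $\mathcal N$ that maximizes $\sum_ia_{e_i}(s)$, put $a_i:=a_{e_i}(s)$, and take $u_1,\dots,u_d$ as in \eqref{eq:dual}. If $e\in\mathcal N$ and $e^\top u_i\ne0$, then replacing $e_i$ by $e$ gives a basis, so $a_e(s)\le a_i$. Thus $u_i^\top G(s)u_i\le\kappa a_i$. By \eqref{eq:entry} and the symmetry of $H$,
\[
|u_i^\top H(s)u_j|\le\frac{4\rho\kappa}{\ell}\min\{a_i,a_j\}\le\frac{\sqrt{a_ia_j}}{2d}.
\]
Every $\xi\in\R^d$ can be written as $\sum_it_iu_i$. Since $|e_i^\top u_i|\ge1$,
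\[
|\xi^\top H(s)\xi|\le\frac1{2d}\Bigl(\sum_i|t_i|\sqrt{a_i}\Bigr)^2\le\frac12\sum_ia_it_i^2\le\frac12\sum_ia_i(e_i^\top\xi)^2\le\frac12\,\xi^\top G(s)\xi .
\]
Therefore $\nabla^2\bar v=B*G+H\succeq0$.
\end{proof}

It follows that $\widetilde Q_\nu$ in \eqref{eq:approx} is convex for every probability density $\nu$ with finite mean. Note also that $\bar v$ inherits \eqref{eq:coarse}.

\section{Defect-free and higher-order error bounds}\label{sec:main}

For a probability density $f\in BV(\R^d)$, an integer $r\ge1$ and a threshold $\tau>0$, define
\[
V_{i,r}(f):=\min_{1\le k\le r}|D_i^kf|(\R^d),\qquad
\EV_{i,\tau}(f):=\bigl(|D_if|-\tau f\,d\omega\bigr)_+(\R^d).
\]
We call the second quantity the \emph{excess variation}. For $f\in W^{1,1}(\R^d)$ it is a tail expectation of the score:
\begin{equation}\label{eq:score}
\EV_{i,\tau}(f)=\E_f\bigl[(|\partial_if/f|-\tau)_+\bigr]\le\tau^{1-r}\,\E_f|\partial_if/f|^r .
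\end{equation}

\subsection{Excess variation and nonnegative deconvolution}

Up to order three, no assumption on the score is needed to control the excess variation. The proof uses a form of Glaeser's inequality \cite{Gl} on intervals of monotonicity.

\begin{lemma}[Third-order control of the excess variation]\label{lem:ev}
With all variations taken over $\R^d$,
\[
\EV_{i,\tau}(f)\le\min\Bigl\{|D_if|,\ \frac{|D_i^2f|}{4\tau},\ \frac{2|D_i^3f|}{3\tau^2}\Bigr\}.
\]
\end{lemma}

\begin{proof}
The first bound is immediate. The excess variation is the supremum of $\int f(\partial_i\phi-\tau|\phi|)$ over $\phi\in C_c^1$ with $|\phi|\le1$, so it is lower semicontinuous in $L^1$. Mollification does not increase the right-hand side. By Fubini's theorem, it therefore suffices to bound $\int(|h'|-\tau h)_+$ for a smooth $h\ge0$ on $\R$ that is integrable together with all its derivatives.

Let $J$ be a component of $\{h'>0\}$. Then $h'$ tends to zero at both ends of $J$. With $A_2:=\int_J|h''|$, we have $h'\le A_2/2$ on $J$. The substitution $y=h(t)$ gives
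\[
\int_J(h'-\tau h)_+=\int_Jh'\Bigl(1-\frac{\tau h}{h'}\Bigr)_+\le\int_0^\infty\Bigl(1-\frac{2\tau y}{A_2}\Bigr)_+dy=\frac{A_2}{4\tau}.
\]
Next, $h''$ vanishes somewhere in $J$, so $|h''|\le A_3:=\int_J|h'''|$ on $J$. Integrating $(h'^2)'\le2A_3h'$ from the left end and using $h\ge0$ gives $h'^2\le2A_3h$. Hence
\[
\int_J(h'-\tau h)_+\le\int_0^\infty\Bigl(1-\tau\sqrt{\frac y{2A_3}}\Bigr)_+dy=\frac{2A_3}{3\tau^2}.
\]
Components of $\{h'<0\}$ are handled by reflection. Summing over these disjoint intervals completes the proof.
\end{proof}

The next lemma switches off a signed correction wherever it could produce a negative density. Let $U_a$ denote the uniform density on $(-a,a)^d$.

\begin{lemma}[Positivity by localization]\label{lem:pos}
Let $\Xi$ satisfy $\int\Xi=0$ and $|\Xi|\le bU_a$, where $a>0$ and $b\ge1$. There is $\tau=\tau(a,b,d)>0$ such that every probability density $f\in BV(\R^d)$ admits a function $\theta:\R^d\to[0,1]$ with
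\[
|\Xi*((1-\theta)f)|\le U_a*f\quad\text{on }\R^d,\qquad
\E_f[\theta]\le\frac1{d\tau}\sum_{i=1}^d\EV_{i,\tau}(f).
\]
\end{lemma}

\begin{proof}
Put $\epsilon:=1/(2b)$, $R:=da/\epsilon$ and $\tau:=\epsilon(a/R)^d/(8dR)$. With $S_y:=y+(-R,R)^d$, define
\[
Z:=\Bigl\{y:\ \sum_i|D_if|(S_y)>2d\tau\int_{S_y}f\Bigr\},\qquad\theta:=U_R*\mathbf 1_Z .
\]
For $y\in Z$ we have $d\tau\int_{S_y}f\le\sum_i(|D_if|-\tau f\,d\omega)_+(S_y)$. Since $\E_f[\theta]=(2R)^{-d}\int_Z\int_{S_y}f\,d\omega\,dy$, integration in $y$ proves the second claim.

Fix $\omega$ and put $m:=(U_a*f)(\omega)$. For $t\in(-a,a)^d$, one has $|\theta(\omega-t)-\theta(\omega)|\le\|t\|_1/(2R)\le\epsilon$. Thus
\[
|\Xi*((1-\theta)f)(\omega)|\le(1-\theta(\omega))\,|\Xi*f(\omega)|+\frac m2 ,
\]
and it suffices to bound the first term on the right by $m/2$.

If $Z$ contains every $y$ with $\|y-\omega\|_\infty<R-a$, then $1-\theta(\omega)\le1-(1-a/R)^d\le\epsilon$. As $|\Xi*f(\omega)|\le bm$, the bound follows.

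Otherwise some $y\notin Z$ satisfies $\omega+(-a,a)^d\subset S_y$. Let $\bar f$ be the mean of $f$ on $S_y$. The Poincar\'e inequality $\int_{S_y}|f-\bar f|\le2R\sum_i|D_if|(S_y)$ gives
\[
(U_a*|f-\bar f|)(\omega)\le4dR\tau(R/a)^d\bar f=\tfrac\epsilon2\bar f .
\]
Hence $m\ge\bar f/2$, and $|\Xi*f(\omega)|=|\Xi*(f-\bar f)(\omega)|\le b\epsilon\bar f/2\le m/2$.
\end{proof}

\subsection{The uniform error bound}

\begin{theorem}[Defect-free and higher-order bounds]\label{thm:main}
For every integer $r\ge1$ there are $C,\tau>0$, depending only on $W$ and $r$, with the following property. For every probability density $f\in BV(\R^d)$ with finite mean, there is a probability density $\nu$, independent of $q$, such that $\widetilde Q_\nu$ is convex and
\begin{equation}\label{eq:main}
\sup_{z\in\R^d}|\widetilde Q_\nu(z)-Q(z)|\le C\|q\|_1\sum_{i=1}^d\bigl(V_{i,r}(f)+\EV_{i,\tau}(f)\bigr).
\end{equation}
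For $r=3$ the excess variation can be omitted:
\begin{equation}\label{eq:third}
\sup_{z\in\R^d}|\widetilde Q_\nu(z)-Q(z)|\le C\|q\|_1\sum_{i=1}^d\ \min_{k\in\{1,2,3\}}|D_i^kf|(\R^d).
\end{equation}
\end{theorem}

\begin{proof}
We construct a compactly supported approximate inverse of $K$, localize it, and then estimate the two parts of the residual.

\emph{Construction.} The operator $\mathcal L:=\prod_i(1-\ell^2\partial_i^2)$ satisfies $\mathcal L\Gamma=\delta$, the unit mass at the origin. Put $\eta:=\delta-B*B$ and $N:=d(r-1)+2$, and form the truncated Neumann series
\[
\Phi:=(\mathcal LB)*\sum_{j=0}^{N-1}\eta^{*j}.
\]
Then $\Phi\in C_c^\infty$ is even, $\int\Phi=1$, and
\begin{equation}\label{eq:inverse}
K*\Phi=\delta-\eta^{*N}.
\end{equation}
Choose $a$ with $\operatorname{supp}\Phi\subset(-a,a)^d$. Apply Lemma~\ref{lem:pos} to $\Xi:=\Phi-U_a$, and set
\[
\nu:=U_a*f+\Xi*((1-\theta)f)=\Phi*f-\Xi*(\theta f).
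\]
Then $0\le\nu\le2U_a*f$ and $\int\nu=1$. So $\nu$ is a probability density with finite mean, and $\widetilde Q_\nu$ is convex by Theorem~\ref{thm:kernel}. All kernels are even, so Fubini's theorem and \eqref{eq:inverse} give
\begin{equation}\label{eq:split}
Q(z)-\widetilde Q_\nu(z)=\E_f\bigl[(\eta^{*N}*v)(\omega-z)\bigr]+\E_f\bigl[\theta(\omega)\,(\Xi*\bar v)(\omega-z)\bigr].
\end{equation}
Both $\eta$ and $\Xi$ have compact support and total mass zero. By \eqref{eq:coarse},
\begin{equation}\label{eq:bounded}
\|\eta*v\|_\infty+\|\Xi*\bar v\|_\infty\le C\|q\|_1 .
\end{equation}

\emph{The defect.} By \eqref{eq:bounded} and Lemma~\ref{lem:pos}, the second term in \eqref{eq:split} has absolute value at most $C\|q\|_1\sum_i\EV_{i,\tau}(f)$.

\emph{The centered part.} Let $\xi$ have density $B*B$, and put $\xi^{(i)}:=(\xi_1,\dots,\xi_i,0,\dots,0)$. Let $\eta_i$ be the law of $\xi^{(i-1)}$ minus the law of $\xi^{(i)}$, so that $\eta=\sum_i\eta_i$. For a test function $\phi$,
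\[
\int\phi\,d\eta_i=-\E\Bigl[\xi_i\int_0^1\partial_i\phi\bigl((1-t)\xi^{(i-1)}+t\xi^{(i)}\bigr)dt\Bigr].
\]
Thus $\eta_i=\partial_i\pi_i$ for a finite compactly supported signed measure $\pi_i$. Since $N-1>d(r-1)$, each term in the expansion of $(\sum_i\eta_i)^{*(N-1)}$ contains some $\eta_i$ at least $r$ times. Therefore $\eta^{*(N-1)}=\sum_i\eta_i^{*r}*\beta_i$, where the $\beta_i$ are finite compactly supported signed measures depending only on $W$ and $r$. For any $k_1,\dots,k_d\in\{1,\dots,r\}$, it follows that
\[
\eta^{*N}*v=\sum_i\partial_i^{k_i}\Psi_i,\qquad
\Psi_i:=\pi_i^{*k_i}*\eta_i^{*(r-k_i)}*\beta_i*(\eta*v).
\]
By \eqref{eq:bounded}, $\|\Psi_i\|_\infty\le C\|q\|_1$. Lemma~\ref{lem:ibp}, applied to the translates by $z$, bounds the first term in \eqref{eq:split} by $C\|q\|_1\sum_i|D_i^{k_i}f|(\R^d)$. Minimizing over the $k_i$ proves \eqref{eq:main}. Lemma~\ref{lem:ev} then gives \eqref{eq:third}.
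\end{proof}

The choice $k=1$ in \eqref{eq:third} recovers the first-order bound of \cite{RSVK}, up to the constant. For smoother densities we obtain the following rates.

\begin{corollary}[Decision quality under dilation]\label{cor:rate}
Let $f=f_\sigma$, where $f_1\in BV(\R^d)$ has finite mean and $|D_i^3f_1|(\R^d)<\infty$ for all $i$. Take $\nu$ from Theorem~\ref{thm:main} with $r=3$. Every minimizer $\widetilde x$ of $c^\top x+\widetilde Q_\nu(Tx)$ over $X$ satisfies
\[
F(\widetilde x)-\inf_XF=O(\sigma^{-3}),
\]
uniformly in $c$, $T$ and $X$. If $f_1\in W^{r,1}(\R^d)$ has finite mean and $\E_{f_1}|\nabla f_1/f_1|^r<\infty$, the approximation of order $r$ gives $O(\sigma^{-r})$.
\end{corollary}

\begin{proof}
The loss is at most twice the uniform error. Both $|D_i^rf_\sigma|(\R^d)$ and the last expectation in \eqref{eq:score} scale as $\sigma^{-r}$.
\end{proof}

\subsection{Gaussian noise and optimality of the orders}

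For Gaussian densities, the length of the Neumann series can grow with $\sigma$.

\begin{theorem}[Gaussian bound]\label{thm:gauss}
There are $C,c_0>0$, depending only on $W$, such that the following holds. Let $\omega=\omega'+\sigma Y$, where $\sigma>0$, $Y$ is standard normal in $\R^d$, and $\omega'$ is integrable and independent of $Y$. Then some probability density $\nu$ with finite mean, independent of $q$, satisfies
\[
\|\widetilde Q_\nu-Q\|_\infty\le C\|q\|_1e^{-c_0\sigma^2}.
\]
In particular, this applies to every normal law with covariance matrix $\succeq\sigma^2\mathrm{Id}$.
\end{theorem}

\begin{theorem}[Optimality of the orders]\label{thm:lower}
Let $d=1$ and $v(s)=\lceil s\rceil^+$. For a convex $\widetilde Q:\R\to\R$, put $\varepsilon:=\|\widetilde Q-Q\|_\infty$.
\begin{enumerate}
\item[(i)] Let $f=f_\sigma$ with $f_1\in C_c^\infty$. If $\widetilde Q(z)=\E_f[\widetilde v(\omega-z)]$ for a convex $\widetilde v:\R\to\R$, which may depend on $f$, then
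\[
\varepsilon\ge\frac{\max f_1}{48\,\sigma}-O(\sigma^{-3}).
\]
\item[(ii)] Let $f=f_\sigma$, where $f_1\in C_c^\infty$ and $f_1(t)=t^2$ near zero. Then every convex $\widetilde Q$ has
\[
\varepsilon\ge\frac1{3072\,\sigma^3}-O(\sigma^{-5}).
\]
\item[(iii)] For every density with finite mean, every convex $\widetilde Q$ has $\varepsilon\ge|\E e^{2\pi\mathrm i\omega}|/(2\pi)$. For a normal law of variance $\sigma^2$, this lower bound is $e^{-2\pi^2\sigma^2}/(2\pi)$.
\end{enumerate}
The implied constants depend only on $f_1$.
\end{theorem}

The proofs are in Appendices~\ref{app:gauss} and~\ref{app:lower}. Part (i) shows that the passage from $f$ to $\nu$ is needed. Part (ii) shows that \eqref{eq:third} fails, for any convex approximation, once a value $k\ge4$ is allowed. Hence the excess variation cannot be dropped from \eqref{eq:main} for $r\ge4$. Part (iii) shows that Theorem~\ref{thm:gauss} is optimal apart from its constants.

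\begin{remark}[Scope of the bounds]
The variations in Theorem~\ref{thm:main} are taken on $\R^d$, so for a density supported on a box they include boundary terms. Some such term is necessary. The uniform density on $[0,\frac32]$ has no internal variation, yet Theorem~\ref{thm:lower}(iii) gives it a positive error. Our constants can be traced through the proofs, but they are large and we have not optimized them. Also, $\bar v$ is an average of mixed-integer values, and we make no claim that it is cheap to evaluate.
\end{remark}

\section{Conclusion}

The slice-mean defect does not limit how well an expected mixed-integer recourse function can be approximated by a convex one. A fixed average of the value function is convex, and this averaging can be reversed to high order without leaving the class of probability densities. Smoothness of the density alone gives order three and no more, while control of the score gives all higher orders. The best dependence of the constants on $W$ remains open.

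\appendix

\section{Details for the Gaussian bound}\label{app:gauss}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
It suffices to treat $\omega'=0$, since $\nu$ can afterwards be convolved with the law of $\omega'$. For bounded $\sigma$, take $\nu=f$ and use $\|\bar v-v\|_\infty\le C\|q\|_1$. We may therefore assume that $\sigma$ is large in terms of $W$. Put
\[
\epsilon:=\frac1{8d\ell},\qquad N:=\lfloor\epsilon^3\sigma^2\rfloor,\qquad\zeta:=\delta-B,\qquad g:=\sum_{j=0}^{N-1}\zeta^{*j}*\mathcal Lf .
\]
Then $\int g=1$ and $K*g=f-\zeta^{*N}*f$. Moreover, $d\rho\epsilon\le1/64$, $N\rho\le\epsilon\sigma^2/2$, and, for large $\sigma$, $N\ge3$ and $N+2d\le\epsilon^2\sigma^2$.

\emph{Derivative estimates.} We have $f(\omega+t)=f(\omega)\,\E\exp\bigl(t^\top(-\omega/\sigma^2+\mathrm iY/\sigma)\bigr)$ and $(\E|Y_1|^k)^{1/k}\le\sqrt k$. H\"older's inequality gives
\begin{equation}\label{eq:hermite}
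|\partial_{\xi_1}\cdots\partial_{\xi_k}f(\omega)|\le\Bigl(\frac{|\omega|}{\sigma^2}+\frac{\sqrt k}\sigma\Bigr)^kf(\omega)\prod_{l=1}^k|\xi_l|
\end{equation}
for all vectors $\xi_l$. If the $\xi_l$ are independent with density $B$, then $|\xi_l|\le\rho$, and for smooth $h$,
\begin{equation}\label{eq:diff}
(\zeta^{*j}*h)(\omega)=\E\int_{[0,1]^j}(\partial_{\xi_1}\cdots\partial_{\xi_j}h)\Bigl(\omega-\sum_lt_l\xi_l\Bigr)dt .
\end{equation}

\emph{Positivity on a large ball.} Let $|\omega|\le\epsilon\sigma^2$, $j<N$ and $|t|\le j\rho$. Then $|\omega-t|\le2\epsilon\sigma^2$ and $f(\omega-t)\le e^{\epsilon j\rho}f(\omega)\le2^jf(\omega)$. By \eqref{eq:hermite} and \eqref{eq:diff},
\[
|\zeta^{*j}*\partial^\alpha f(\omega)|\le(6\rho\epsilon)^j(3\epsilon)^{|\alpha|}f(\omega),\qquad|\alpha|\le2d .
\]
Expanding $\mathcal L$ and summing over $j$, we obtain
\[
|g(\omega)-f(\omega)|\le\Bigl(\frac{(1+9\ell^2\epsilon^2)^d}{1-6\rho\epsilon}-1\Bigr)f(\omega)\le f(\omega).
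\]
So $0\le g\le2f$ on this ball.

\emph{The tail.} The measure $\zeta^{*j}$ has total variation at most $2^j$ and is supported in $\{|t|\le\epsilon\sigma^2/2\}$. Since $2^N\le e^{\epsilon^2\sigma^2/16}$,
\[
\int_{|\omega|>\epsilon\sigma^2}(1+|\omega|)|g|\le2^{N+1}\int_{|\omega|>\epsilon\sigma^2/2}(1+|\omega|)|\mathcal Lf|\le C\sigma^Ce^{-\epsilon^2\sigma^2/16}.
\]
Set $\nu:=g_+/\int g_+$. Then $\nu-g=g_--(\int g_-)\,\nu$. The function $g_-$ vanishes on the ball, and $\int(1+|\omega|)\nu\le C\sigma$. Hence
\[
\int(1+|\omega|)\,|\nu-g|\le C\sigma^Ce^{-\epsilon^2\sigma^2/16}.
\]

\emph{The error.} Using $\int(\nu-g)=0$ and the evenness of the kernels, we have
\[
\widetilde Q_\nu(z)-Q(z)=\int\bigl(\bar v(\omega-z)-\bar v(-z)\bigr)(\nu-g)\,d\omega-\int(\zeta*v)(\omega-z)\,(\zeta^{*(N-1)}*f)\,d\omega .
\]
By \eqref{eq:coarse}, the first integral is bounded by $C\|q\|_1\sigma^Ce^{-\epsilon^2\sigma^2/16}$, and $\|\zeta*v\|_\infty\le C\|q\|_1$. Finally, put $k=N-1$. From \eqref{eq:hermite}, \eqref{eq:diff} and $(\E|Y|^k)^{1/k}\le\sqrt{dk}$ we get
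\[
\|\zeta^{*k}*f\|_1\le\bigl(2\rho\sqrt{dk}/\sigma\bigr)^k\le2^{-k}.
\]
Since $k\ge\epsilon^3\sigma^2-2$, the theorem follows.
\end{proof}

\section{Details for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<\infty$. We begin with (iii). The function
\[
\chi(z):=\E\bigl[\lceil\omega-z\rceil-(\omega-z)-\tfrac12\bigr]
\]
is $1$-periodic and has mean zero. Its first Fourier coefficient has modulus $|\E e^{2\pi\mathrm i\omega}|/(2\pi)$. As $z\to-\infty$, we have $Q(z)=\E\omega-z+\frac12+\chi(z)+o(1)$. The convex function $\widetilde Q(z)-(\E\omega-z+\frac12)$ is therefore bounded near $-\infty$ and has a finite limit $a$ there. By periodicity, $\|a-\chi\|_\infty\le\varepsilon$. Taking the first Fourier coefficient proves (iii), and taking the mean gives $|a|\le\varepsilon$.

For (i) and (ii), we use $Q(z)=\sum_{k\ge0}\mathbb P(\omega>z+k)$ and the midpoint Euler--Maclaurin formula
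\[
\sum_{k\ge0}h(t+k+\tfrac12)=\int_t^\infty h+\frac{h'(t)}{24}+O\bigl(\|h^{(4)}\|_1\bigr),
\]
valid for smooth $h$ that vanish at large arguments. The choices $h=\mathbb P(\omega>\cdot)$ and $h=-f'$ give, uniformly in $t$,
\begin{align}
Q(t+\tfrac12)&=\E(\omega-t)^+-\tfrac1{24}f(t)+O(\sigma^{-3}),\label{eq:em0}\\
Q''(t+\tfrac12)&=f(t)-\tfrac1{24}f''(t)+O(\sigma^{-5}).\label{eq:em2}
\end{align}

(i) The convex function $\widetilde v(s)-s-\frac12$ has a limit in $[-\infty,\infty]$ as $s\to+\infty$. Since $f$ has compact support, this limit equals $a$. A convex function with a finite limit at $+\infty$ is nonincreasing, so $\widetilde v(s)\ge s+\frac12-\varepsilon$ for all $s$. Likewise, $Q(z)=0$ for large $z$, so $\widetilde v$ has a limit in $[-\varepsilon,\varepsilon]$ at $-\infty$, and $\widetilde v\ge-\varepsilon$. Together these give $\widetilde Q(t+\frac12)\ge\E(\omega-t)^+-\varepsilon$. Comparing with \eqref{eq:em0} at a maximizer of $f$ yields $2\varepsilon\ge\max f_1/(24\sigma)-O(\sigma^{-3})$.

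(ii) For $|t|\le\frac14$ and large $\sigma$, \eqref{eq:em2} gives
\[
Q''(t+\tfrac12)=\sigma^{-3}\bigl(t^2-\tfrac1{12}\bigr)+O(\sigma^{-5})\le-\tfrac1{48}\sigma^{-3}+O(\sigma^{-5}).
\]
Hence $Q(\frac14)-2Q(\frac12)+Q(\frac34)\le-\sigma^{-3}/768+O(\sigma^{-5})$. The same second difference of $\widetilde Q$ is nonnegative, and the two differ by at most $4\varepsilon$.
\end{proof}

\end{document}
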